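# Speed Limits for the Factorized Distribution Algorithm: Graph Burning and the Square Root Law

Claude

*Autonomous unpublished manuscript*

Mühlenbein and Mahnig conjectured that the Factorized Distribution Algorithm (FDA) with a large population converges in a number of generations proportional to $\sqrt n/I$, where $I$ is the selection intensity. We show that the best possible time from a uniform start is governed by the burning number of the graph of the factorization. For every connected factorization with factors of bounded size, and with at least $Cn\log n$ selected points, a constant times the burning number is a lower bound for all fitness functions and all selection rules. If the graph has bounded degree and is a lattice or has the running intersection property, a time-dependent rule with polynomially many selected points attains this bound within a factor $O(\log n)$. Up to this factor the limit is $\sqrt n/I$ for chains, but $(n/I^2)^{1/3}$ for square lattices.

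The conjecture also fails for ordinary truncation selection. We give fixed additively decomposable functions of logarithmic order, with a unique optimum, on which FDA with an exact factorization and a polynomial population converges in $O(\log n)$ generations. For every $\alpha>0$, functions of bounded order give $O(n^\alpha)$ generations with a population of size $2^{O(n^\alpha)}$.

Keywords: factorized distribution, time to convergence, truncation selection, additively decomposable functions, burning number

## 1. Introduction

FDA replaces recombination by estimation. It samples $N$ binary strings from a distribution

$$p(\mathbf x)=\prod_{v=1}^n p_v(x_v\mid \mathbf x_{pa(v)}),\qquad pa(v)\subseteq\{1,\dots,v-1\},\tag{1}$$

keeps a fraction $\tau$ of them, and estimates the factors again from the strings kept. For independent variables and the function *OneMax*, the number of generations until convergence is approximately

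$$GEN_e=\frac{\pi}{2}\,\frac{\sqrt n}{I}.\tag{2}$$

Mühlenbein and Mahnig (1999) measured almost the same times for other additively decomposable functions (ADFs): separable functions, a chain of overlapping blocks, and an Ising model on a grid. They conjectured that $GEN_e$ is proportional to $\sqrt n$ and to $1/I$ whenever the population is large enough to find the optimum. The shape of the factorization would then hardly affect the speed. This leads to our question: *How fast can selection drive a given factorization from the uniform distribution to a single point?*

The answer comes from a process on graphs. In each round $k$ vertices are set on fire, and every fire spreads to the neighbouring vertices. The least number of rounds needed to burn the graph is its $k$-burning number. We take $k=\ln(1/\tau)$, which is of order $I^2$, and prove three results.

- For connected factorizations with bounded factors and $\tau N\ge Cn\log n$, no selection rule beats the burning number by more than a constant factor (Theorem 2). Loops are allowed. For separable and chain factorizations we obtain the lower bound $c\sqrt n/I$ (Corollary 1).
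- For connected factorizations of bounded degree with the running intersection property, and for lattices, the burning number is attained within a factor $O(\log n)$ (Theorem 4). The rule that attains it knows the target and changes from generation to generation.
- If variables may occur in many subfunctions, truncation selection on a fixed ADF can be exponentially faster than Equation 2 predicts. A polynomial speed-up occurs already for subfunctions of bounded order (Theorem 5 and Corollary 2). This disproves the conjecture.

The reason is that a conditional probability is cheap to change while its condition is rare. Different individuals meet different rare conditions, so very many factors can be trained at once. If the parents of these factors all copy one common variable, flipping that variable then makes all the conditions frequent.

The closest earlier result concerns independent variables. Droste (2006) proved a square root lower bound for the compact genetic algorithm on every function with a unique optimum. Krejca and Witt (2020a) proved a lower bound for the univariate case of FDA on *OneMax*. For overlapping factorizations there are convergence theorems (Mühlenbein et al., 1999; Zhang, 2004); see the survey by Krejca and Witt (2020b). We know of no earlier bound that relates the number of generations to the graph.

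The idea of charging selection a cost in information is not new. It appears in MacKay's (2003, Chapter 19) square root rate for sexual populations, in the speed bound of Ollivier et al. (2017), and in Hledík et al. (2022). Graph burning is due to Bonato et al. (2016), and the version with $k$ fires was studied by Mondal et al. (2020).

Section 2 fixes the algorithm and bounds the cost of one generation. Sections 3 and 4 prove the lower bound, and Sections 5 and 6 show when it is attained. Section 7 treats truncation selection on fixed ADFs.

## 2. Factorizations and the Cost of Selection

The factorization (1) defines a graph $G$ with an arc $u\to v$ for each parent $u\in pa(v)$. Degrees, distances and connectedness refer to the undirected graph unless stated otherwise. The *family* of $v$ is $\{v\}\cup pa(v)$. A factor with several new variables can be expanded by the chain rule without changing the algorithm, so (1) is the general case.

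A *model* consists of one *row* $p_v(\cdot\mid a)$ for each $v$ and each configuration $a$ of $pa(v)$. It is *fitted* to a distribution $q$ if its rows equal the conditional probabilities of $q$ wherever these are defined. The other rows are arbitrary.

**FDA**

- **STEP 0:** Let all entries of the model $p_0$ be $1/2$. Set $t=0$.
- **STEP 1:** Draw $N$ independent points from $p_t$.
- **STEP 2:** Select $\tau N$ of them.
- **STEP 3:** Fit $p_{t+1}$ to the selected points, increase $t$, and return to STEP 1.

We use neither elitism nor margins on the probabilities. A *selection rule* may depend on the whole sample, the past and the time. Truncation selection keeps the fittest points and breaks ties at random. FDA has *converged* when $p_t$ is a point mass.

Throughout, $\tau\le 1/3$, $\tau N$ is an integer, and $k=\ln(1/\tau)>1$. In Sections 2 to 6 every vertex has at most $\Delta$ parents. There the positive constants $c,C$ depend only on $\Delta$, and $n$ exceeds such a constant.

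**Definition 1.** *The number $b_k(G)$ is the least integer $b\ge1$ such that $G$ can be covered by at most $kb$ balls of radius $b$.*

For integer $k$ this is within a factor 2 of the $k$-burning number. Indeed, a burning in $b$ rounds gives such a cover, and a cover is burned by lighting its centres and waiting $b$ more rounds.

A factorization has the *running intersection property* (RIP) if each nonempty $pa(v)$ lies in the family of an earlier vertex. Induction on $v$ shows that a fitted model then has the same family marginals as $q$. If moreover every subfunction of an ADF lies within a family, the factorization is called *exact* for it (Mühlenbein et al., 1999).

We write $KL$ for the Kullback–Leibler divergence. The first lemma reduces finite populations to a bound on $KL$. Its proof uses an argument of Csiszár (1984).

**Lemma 1.** *Let $\tau N\ge Cn\ln n$. For any selection rule, with probability at least $1-e^{-n}$, each $p_{t+1}$ with $t<n$ is fitted to some distribution $q_t$ with $KL(q_t\|p_t)\le 3k$.*

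**Proof:** Put $\mu=\tau N$. Fix $\mu$ of the $N$ sample indices and a list of counts for all family configurations. Let $\mathcal E$ be the event that these $\mu$ points have these counts. Let $Q$ be their joint law given $\mathcal E$, and $\bar q$ its marginal for one point. By symmetry $\bar q$ has the prescribed family frequencies. Subadditivity of entropy gives

$$-\ln\Pr(\mathcal E)=KL(Q\|p_t^{\otimes\mu})\ge\mu\,KL(\bar q\|p_t).$$

Hence $\Pr(\mathcal E)\le e^{-(k+2)\mu}$, unless some distribution with these frequencies has divergence at most $k+2\le3k$.

There are at most $e^{(k+1)\mu}$ index sets and at most $(\mu+1)^{n2^{\Delta+1}}$ lists. So one generation fails with probability at most $(\mu+1)^{n2^{\Delta+1}}e^{-\mu}\le e^{-2n}$. Sum over $t<n$. □

## 3. Shielding by Almost Uniform Variables

In a correlated model a small divergence can move many marginals at once. We show that layers of almost uniform variables prevent this. The result resembles Marton's (1996) inequality for contracting Markov chains. Here, however, the layers may be large and arcs may cross them in both directions.

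**Definition 2.** *A ladder is a sequence of disjoint nonempty vertex sets $\Sigma_1,\dots,\Sigma_h$, called rungs, such that for $1<j<h$ all parents of vertices in $\Sigma_j$ lie in $\Sigma_{j-1}\cup\Sigma_j\cup\Sigma_{j+1}$. A rung $\Sigma$ is fair for a model $r$ if*

$$\sum_{v\in\Sigma}\sum_a\big(r_v(1\mid a)-\tfrac12\big)^2\le\tfrac1{100}.$$

Let $\bar\Sigma$ consist of $\Sigma$ and all parents of its vertices. We write $\|q-r\|_\Sigma$ for the total variation distance between the marginals on $\bar\Sigma$.

**Lemma 2.** *Let $M$ pairwise disjoint ladders have $\Lambda$ rungs in total. If $r$ is a model and $q$ is any distribution with $KL(q\|r)\le\kappa$, then*

$$\sum_{\Sigma\text{ fair for }r}\|q-r\|_\Sigma\le 12M+18\sqrt{\kappa\Lambda}.\tag{3}$$

**Proof:** Fix a fair rung $\Sigma$ and an event $A$ depending only on $\bar\Sigma$. Let $m$ be the largest number such that the ladder has $m$ fair rungs on each side of $\Sigma$. For $1\le i\le m$, the *wall* $\partial_i$ is the union of the $i$-th fair rung to the left and the $i$-th to the right. The *window* $W_i$ consists of these two rungs and all rungs between them. Put

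$$R_i(\mathbf x)=\prod_{v\in\partial_i}\frac{1/2}{r_v(x_v\mid\mathbf x_{pa(v)})}.$$

A distribution $P$ *obeys $r$ on $W$* if $P(x_v\mid x_1,\dots,x_{v-1})=r_v(x_v\mid \mathbf x_{pa(v)})$ for all $v\in W$. Let $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We first show that if $P$ and $P'$ both obey $r$ on $W_i$, then

$$|P(A)-P'(A)|\le 2^{1-i}d_H(P,P').\tag{4}$$

Start from the identity

$$1_A=\sum_{l=1}^i R_l\,1_A\prod_{j<l}(1-R_j)\;+\;1_A\prod_{l\le i}(1-R_l).\tag{5}$$

The function $1_A\prod_{j<l}(1-R_j)$ depends only on $W_l$. The distribution $R_lP$ arises from $P$ by replacing the conditionals on $\partial_l$ with fair coins. All other vertices of $W_l$ have their parents in $W_l$. So the marginal of $R_lP$ on $W_l$ is $2^{-|\partial_l|}\prod_{v\in W_l\setminus\partial_l}r_v$, whatever $P$ is. Each term of the sum in (5) therefore has the same mean under $P$ and $P'$.

For the last term, reveal the variables in order under $P$. The factor of $R_l$ at $v$ has conditional mean 1. Its conditional second moment is at most $1+\sigma_v$, where $\sigma_v=5\max_a(r_v(1\mid a)-\frac12)^2$. Let $R$ be the product of the factors of $R_l$ revealed so far. Then

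$$Y_l=1-2R+R^2\prod_{v\in\partial_l\text{ not yet revealed}}(1+\sigma_v)$$

is a nonnegative supermartingale. It starts at no more than $e^{1/10}-1<1/4$ and ends at $(1-R_l)^2$.

The walls are disjoint, so at most one $Y_l$ changes in each step. Their product is thus a supermartingale, and

$$E_P\prod_{l\le i}(1-R_l)^2\le4^{-i}.$$

The same holds for $P'$. By Cauchy–Schwarz, $|E_Pg-E_{P'}g|\le d_H(P,P')\big(\sqrt{E_Pg^2}+\sqrt{E_{P'}g^2}\big)$ for any $g$. This proves (4).

Next, the chain rule gives $KL(q\|r)=\sum_v\kappa_v$ with

$$\kappa_v=E_q\,KL\big(q(\cdot\mid x_1,\dots,x_{v-1})\,\|\,r_v(\cdot\mid \mathbf x_{pa(v)})\big).$$

Write $\kappa(W)=\sum_{v\in W}\kappa_v$. Let $q^i$ generate the variables in order, using the rows of $r$ on $W_i$ and the conditionals of $q$ elsewhere. Undefined conditionals are chosen arbitrarily. Then $d_H(q,q^i)^2\le KL(q\|q^i)=\kappa(W_i)$. Hence $d_H(q^i,q^{i+1})\le2\sqrt{\kappa(W_{i+1})}$.

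We pass from $q$ to $r$ through $q^1,\dots,q^m$. Pinsker's inequality bounds the first step and (4) bounds the others. Since $d_H\le\sqrt2$, we get

$$\|q-r\|_\Sigma\le 8\sum_{i=1}^m2^{-i}\sqrt{\kappa(W_i)}+3\cdot2^{-m}.$$

This holds trivially for $m=0$.

Finally, sum over the fair rungs. Each value of $m$ occurs at most twice per ladder, which gives the term $12M$. For fixed $i$, a vertex lies in at most $2i+1$ windows $W_i$. By Cauchy–Schwarz the remaining terms sum to at most

$$8\sum_{i\ge1}2^{-i}\sqrt{(2i+1)\kappa\Lambda}\le8\sqrt{5\kappa\Lambda}.\qquad\square$$

## 4. A Lower Bound for Arbitrary Selection

**Theorem 1.** *Let every vertex have at most $\Delta$ parents, and let $G$ contain $M$ disjoint ladders with $\Lambda$ rungs in total. Let $\tau N\ge Cn\ln n$. For any selection rule, with probability at least $1-e^{-n}$,*

$$\max_{\mathbf x}p_t(\mathbf x)\le(3/5)^{\Lambda/2}\qquad\text{for all }t\le c\min\Big\{\frac\Lambda M,\sqrt{\frac\Lambda k}\Big\}.$$

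**Proof:** Take $q_t$ from Lemma 1 and put $\kappa=3k$. For a vertex set $\Sigma$ let

$$u_t(\Sigma)=\sum_{v\in\Sigma}\sum_a q_t(\mathbf x_{pa(v)}=a)\,KL\big(p_{t+1,v}(\cdot\mid a)\,\|\,p_{t,v}(\cdot\mid a)\big).$$

Because $p_{t+1}$ is fitted to $q_t$,

$$KL(q_t\|p_t)=KL(q_t\|p_{t+1})+u_t(\{1,\dots,n\}).$$

Both terms on the right are therefore at most $\kappa$. In particular, the sum of $\sqrt{u_t(\Sigma)}$ over all rungs is at most $\sqrt{\kappa\Lambda}$.

In generation $t$ we charge each rung twice: first $\|q_t-p_t\|_\Sigma+\sqrt{u_t(\Sigma)}$, and then $\|q_t-p_{t+1}\|_\Sigma$. A rung is *fresh* as long as its charges total at most $\eta=2^{-\Delta-4}$.

Suppose $\Sigma$ is still fresh after the first charge of generation $t$. For every $s\le t$ the marginal of $q_s$ on $\bar\Sigma$ is then within $\eta$ of uniform. So each parent configuration of a vertex in $\Sigma$ has $q_s$-probability at least $2^{-\Delta-1}$.

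By Pinsker's inequality, generation $s$ moves the vector of entries $p_v(1\mid a)$, $v\in\Sigma$, by at most $2^{\Delta/2}\sqrt{u_s(\Sigma)}$ in Euclidean norm. The total movement is at most $2^{\Delta/2}\eta<1/10$. Thus $\Sigma$ is fair for $p_{t+1}$.

All rungs are fair for $p_0$. It follows that a rung which is fresh just before a charge is fair for the model occurring in that charge. By Lemma 2, the charges made to fresh rungs in one generation sum to at most $24M+37\sqrt{\kappa\Lambda}$.

A rung ceases to be fresh only after receiving more than $\eta$ of these charges. If $t\le\frac{\eta}{150}\min\{\Lambda/M,\sqrt{\Lambda/\kappa}\}$, at least $\Lambda/2$ rungs are therefore fresh after $t$ generations. They are fair for $p_t$, so each contains a vertex whose entries are all at most $3/5$. □

**Theorem 2.** *Let $G$ be connected, with at most $\Delta$ parents per vertex and $b=b_k(G)\ge2$. Let $\tau N\ge Cn\ln n$. For any fitness function and selection rule, with probability at least $1-e^{-n}$,*

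$$\max_{\mathbf x}p_t(\mathbf x)\le(3/5)^{kb^2/8}\qquad\text{for all }t\le c\,b.$$

*In particular, convergence takes more than $c\,b_k(G)$ generations.*

**Proof:** Choose a maximal set of centres with pairwise distances at least $b$, and let $M$ be its size. The balls of radius $b-1$ around them cover $G$. Hence $M>k(b-1)\ge kb/2$, and in particular $M\ge2$.

Around each centre take the spheres of radius $0,\dots,\lfloor(b-1)/2\rfloor$. They are nonempty because $G$ is connected, and they form $M$ disjoint ladders. These have $\Lambda\ge Mb/2\ge kb^2/4$ rungs. Apply Theorem 1. □

**Corollary 1:** *Suppose the variables form consecutive blocks of bounded size, each conditioned at most on the preceding block. Let $\tau N\ge Cn\ln n$. For any fitness function and selection rule, with probability at least $1-e^{-n}$, every point has probability at most $e^{-cn}$ during the first $c\sqrt{n/k}$ generations.*

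**Proof:** The blocks form one ladder with at least $cn$ rungs. □

This proves the lower half of the conjecture, in both $n$ and $I$, for the separable and chain factorizations of Mühlenbein and Mahnig.

## 5. Selection That Spreads Like a Fire

We now construct fast selection rules. The first lemma changes chosen rows while leaving all others exactly as they were.

**Lemma 3.** *Let $p,p^*$ be models with positive entries and $p^*_v\le e^{1/4}p_v$ for all $v$. Put*

$$L_v=\prod_{u\le v}\frac{p^*_u(x_u\mid\mathbf x_{pa(u)})}{p_u(x_u\mid\mathbf x_{pa(u)})},\qquad \pi=p^*\big(\max_vL_v>e^{k/4}\big).$$

*There is a distribution $q\le e^{k/2}p$ whose fitted rows have the form $\omega\,p_v^*(\cdot\mid a)+(1-\omega)\,p_v(\cdot\mid a)$ with $\omega=\omega_{v,a}\in[0,1]$. Moreover, $\omega\ge1/2$ whenever $p^*(\mathbf x_{pa(v)}=a)\ge2\pi$.*

**Proof:** Generate the variables in order. Use $p^*$ until $L_v$ first exceeds $e^{k/4}$, and switch to $p$ for the remaining variables. The resulting $q$ satisfies $q/p\le e^{k/4+1/4}\le e^{k/2}$.

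The weight $\omega$ is the probability, given $\mathbf x_{pa(v)}=a$, that no switch occurs before $v$. The configuration $a$ occurs without a switch with probability at least $p^*(\mathbf x_{pa(v)}=a)-\pi$. It occurs with a switch with probability at most $\pi$. □

**Definition 3.** *A skeleton of reach $\ell\ge1$ is a vertex set $S\ni1$ such that every other vertex of $S$ has a parent in $S$, and every vertex of $G$ can be reached from $S$ by a directed path of at most $\ell$ arcs.*

**Theorem 3.** *Let $G$ have maximum degree at most $\Delta$ and a skeleton $S$ of reach $\ell$. Let $\tau N\ge n^C$. For every point $\mathbf x^*$ there is a selection rule under which, with probability at least $1-e^{-n}$, FDA converges to $\mathbf x^*$ within*

$$C\Big(\ell\ln n+\sqrt{|S|\ln n/k}\Big)\tag{6}$$

*generations.*

**Proof:** By relabelling the values we may assume $\mathbf x^*=(1,\dots,1)$. We first construct ideal distributions $q_t\le e^{k/2}p_t$, with $p_{t+1}$ fitted to $q_t$. Finite populations are treated at the end.

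Let $V_j$ be the set of vertices at directed distance $j$ from $S$. Give each vertex $v\ne1$ a *guide* among its parents. The guide lies in $S$ if $v\in S$, and in $V_{j-1}$ if $v\in V_j$ with $j\ge1$. The *error rate* $\theta$ of a row is its probability of disagreeing with the guide. Initially $\theta=1/2$. Put

$$h=2\Delta+1,\qquad \epsilon=n^{-2},\qquad \epsilon_0=n^{-h-1}.$$

A *push* of strength $\gamma\le1/4$ acts on a chosen set of rows. It applies Lemma 3, where $p^*$ replaces $\theta$ by $(1-\gamma)\theta$ in those chosen rows that have $\theta>\epsilon$. A push never takes an error rate below $\epsilon/2$.

In every push below, the parents of the affected vertices have all entries at least $\epsilon/2$. Their configurations thus have $p^*$-probability at least $(\epsilon/2)^\Delta$. It therefore suffices to check

$$\pi\le2n^{-h}.\tag{7}$$

Lemma 3 then shows that every pushed error rate is multiplied by at most $1-\gamma/2$.

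*Training the skeleton.* Push all rows of the $s\le(\Delta+1)|S|$ vertices in $(V_0\cup V_1)\setminus\{1\}$. Let $\bar\theta$ be their largest current error rate, and put

$$\lambda=8h\ln n,\qquad \gamma=\min\Big\{\frac14,\ \frac1{4\lambda\bar\theta},\ \sqrt{\frac{k}{64\lambda s\bar\theta}}\Big\}.$$

A factor of $L_v$ has the form $1+z$. Given the earlier variables, $E_pz=0$, $z\le2\gamma\bar\theta$ and $E_pz^2\le2\gamma^2\bar\theta$. Since $(\lambda+1)z\le1$, and $e^y\le1+y+y^2$ for $y\le1$,

$$E_{p^*}(1+z)^\lambda=E_p(1+z)^{\lambda+1}\le\exp(8\lambda^2\gamma^2\bar\theta).$$

Doob's inequality for the $p^*$-submartingale $L_v^\lambda$ gives

$$\pi\le\exp(-\lambda k/4+8\lambda^2\gamma^2\bar\theta s)\le e^{-\lambda k/8}\le n^{-h}.$$

So (7) holds. Halving $\bar\theta$ takes $O(1+\lambda\bar\theta+\sqrt{\lambda s\bar\theta/k})$ generations. Summing over the halvings, all these error rates lie in $[\epsilon/2,\epsilon]$ after $O(\ln n+\sqrt{s\ln n/k})$ generations.

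*Advancing by one layer.* For $j=1,\dots,\ell-1$ we proceed as follows. First set all error rates in $V_{j-1}\setminus\{1\}$ to $\epsilon_0$. The new model is at most $(1-\epsilon)^{-n}\le e^{1/2}$ times the old one. It can serve as $q_t$, so this takes one generation.

Then, for $y=0$ and afterwards for $y=1$, do two things.

1. Change the row of vertex 1 until $x_1=y$ has probability $\epsilon_0$. Steps with likelihood ratio at most $e^{1/2}$ achieve this in $O(\ln n)$ generations.
2. Push the rows of $V_{j+1}$ in which the guide has the value $y$, with $\gamma=1/(4\Delta h)$, until their error rates are at most $\epsilon$.

All parents of $V_{j+1}$ lie in layers $V_i$ with $i\ge j$. Their entries are therefore at least $\epsilon/2$, as required.

We check (7). Except with probability $n\epsilon_0=n^{-h}$, all vertices in $V_0,\dots,V_{j-1}$ have the value $1-y$. Except with probability $(n\epsilon)^h=n^{-h}$, fewer than $h$ vertices of $V_j$ disagree with their guides. In the remaining case a point uses at most $\Delta h$ pushed rows. Then $L_v\le(1+\gamma)^{\Delta h}\le e^{1/4}$ for all $v$.

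Thus each layer takes $O(\ln n)$ generations, whatever its size. After the last layer, give $x_1=1$ the probability $1-\epsilon_0$. Then $p_t(\mathbf x^*)\ge1-1/n$.

*Finite populations.* We keep the actual model $\hat p_t\ge0.9\,p_t$. Accept a sampled point $\mathbf x$ with probability $0.9\sqrt\tau\,q_t(\mathbf x)/\hat p_t(\mathbf x)\le1$. The overall acceptance probability is $0.9\sqrt\tau\ge1.5\tau$. So at least $\tau N$ points are accepted, except with probability $e^{-c\tau N}$. Select the first $\tau N$ of them. They are independent with law $q_t$.

Under $q_t$, each value of each variable has probability at least $\epsilon_0$ given the earlier variables. Every family configuration thus has probability at least $\epsilon_0^{\Delta+1}$. By Chernoff bounds, all estimated entries have relative error at most $1/(10n)$, except with probability $e^{-2n}$. This gives $\hat p_{t+1}\ge0.9\,p_{t+1}$.

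At the end $\hat p_t(\mathbf x^*)>1/2$. One more generation selects only copies of $\mathbf x^*$. A union bound over the generations completes the proof. □

## 6. Running Intersection and Lattices

A *lattice factorization* has the vertex set $\{1,\dots,L\}^d$. Each point has its immediate predecessors along the axes among its parents, and every arc joins points at maximum-norm distance 1. The factorization of the Ising grid by $2\times2$ squares is an example.

**Theorem 4.** *Let $G$ be connected with maximum degree at most $\Delta$, and let $\tau N\ge n^C$. Suppose the factorization has the RIP or is a lattice factorization. Let $T^*$ be the least number of generations in which some selection rule makes FDA converge to a prescribed point with probability at least $1/2$. Then*

$$c\,b_k(G)\le T^*\le C\,b_k(G)\ln n.\tag{8}$$

*The same holds for every connected undirected graph of maximum degree at most $\Delta$, for a suitable order of its variables.*

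**Proof:** Put $b=b_k(G)$. The lower bound is Theorem 2, and it is trivial for $b=1$. By Theorem 3, it remains to find a skeleton of size at most $Ckb^2$ and reach at most $Cb$.

*RIP.* By induction every family is a clique. Join each vertex to its last parent $w$. All its other parents are also parents of $w$. So in the resulting forest each parent $u$ of $v$ is an ancestor of $v$, and $u$ is adjacent to every vertex in between. Hence the forest is a single tree, and tree distances are at most $\Delta$ times distances in $G$.

Put $\ell=2\Delta b$. While the remaining tree has height at least $\ell$, cut off a complete remaining subtree of height exactly $\ell$. Each piece contains a downward path with $\ell$ arcs.

The lower ends of two such paths are at tree distance greater than $\ell$. Otherwise their lowest common ancestor would lie on both paths. A ball of radius $b$ in $G$ therefore contains at most one lower end, and there are at most $kb$ pieces.

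Let $S$ consist of the root, the tops of the pieces, and their ancestors. Going up from a top, we meet another top or the root within $\ell+1$ steps. Hence $|S|\le1+(\ell+1)kb$, and $S$ has reach $\ell$.

*Lattices.* A ball of radius $b$ has at most $(3b)^d$ points, so $n\le kb(3b)^d$. There are thus at most $6^dkb$ points with all coordinates congruent to 1 modulo $b$. Join each of them, except the corner, to an earlier one by a directed path of $b$ arcs along an axis. This gives a skeleton of the required size and of reach $db$. Note that $d\le\Delta$.

*Free order.* Take a cover by at most $kb$ balls of radius $b$. Since $G$ is connected, the centres can be joined by fewer than $kb$ paths of length at most $2b+1$. Let $S$ be the resulting connected set. Number $S$ first, in breadth-first order. Then number the other vertices by their distance from $S$. □

| factorization | lower bound | attained in |
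|---|---|---|
| chain | $\sqrt{n/k}$ | $\sqrt{n/k}\,\ln n$ |
| square lattice | $(n/k)^{1/3}$ | $(n/k)^{1/3}\ln n$ |
| lattice of dimension $d$ | $(n/k)^{1/(d+1)}$ | $(n/k)^{1/(d+1)}\ln n$ |
| complete binary tree, $\tau$ fixed | $\ln n$ | $\ln^2 n$ |

Table 1. Orders of the fastest convergence time, $k\le n$

The values of $b_k$ in Table 1 follow by counting the points in a ball. For $k=1$, sharper values are in Bonato et al. (2016) for paths and in Mitsche et al. (2017) for square grids.

## 7. Fast Convergence under Truncation Selection

The rule of Section 5 changes with time. We now show that a fixed ADF can exploit rare conditions as well. In this section $\tau\le1/3$ is fixed, and constants depend only on $\tau$.

Take a complete $m$-ary tree with $D$ levels. Its leaves have height 1, and there are $n_j=m^{D-j}$ nodes of height $j$. Each node owns $2m$ bits: a mode $a$, counters $c_1,\dots,c_{m-1}$, and gates $g_1,\dots,g_m$. Gate $g_i$ leads to the $i$-th child, if there is one. One further gate $g_0$ leads to the root. Thus $n$ is of order $m^D$.

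A node is *active* if all gates on the way to it equal 1. With $c_0=0$ and $c_m=1$, a node passes test $i\in\{1,\dots,m\}$ if

$$(a=0\text{ and }g_i=c_i-c_{i-1})\qquad\text{or}\qquad a=g_i=c_i=1.$$

Exactly $m+1$ settings pass all tests. In $m$ of them $a=0$ and exactly one gate equals 1. In the last one all bits equal 1, and we call the node *full*. Writing $h(w)$ for the height of $w$, define

$$F_{TREE}(\mathbf x)=\sum_{w\text{ active}}\Big((2m)^{h(w)}a_w-(2m)^{D+1}\cdot\#\{\text{tests failed by }w\}\Big).\tag{9}$$

The unique optimum is $(1,\dots,1)$.

This function is an ADF. Its sets $S_{w,i}$ consist of the gates on the way to $w$ and the bits in test $i$, so $|S_{w,i}|\le D+4$. List the sets from the root downwards, and within a node by increasing $i$. The old variables of each set then lie in one earlier set. Conditioning the new variables on the old ones gives an exact factorization, which FDA uses.

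**Theorem 5.** *For each $\tau\le1/3$ there are constants $m_0,C$ with the following property. Let $m\ge m_0$, $D\ge1$ and $N\ge2^{Cm^2D}$. With probability at least $1-e^{-n}$, FDA with truncation selection converges to the optimum of $F_{TREE}$ within $Cm^2D$ generations.*

Full nodes start out rarer at greater heights, so the heights take over one after another from below. When the turn of a height comes, a typical point has at most one active node of that height. All these nodes are therefore trained at the same time.

**Proof:** Put $\rho=(m4^{-m})^{m-1}$. We take $m_0$ so large that $m^3\sqrt\rho$ is below any constant needed.

*Fitness levels.* A point is *valid* if no active node fails a test. This is equivalent to $F_{TREE}\ge0$. A *defect* is an active node that is not full. Let

$$f_j=\sum_{i=1}^jm^{j-i}(2m)^i<(2m)^{j+1},\qquad H_j=\{F_{TREE}\ge f_j\},\qquad K_j=\{F_{TREE}\ge(2m)^{j+1}\}.$$

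A valid point lies in $K_j$ exactly if it has an active full node of height greater than $j$. Otherwise it has at most one active node of height $j\ge1$, and its fitness is at most $f_j$. Equality holds exactly if that node exists and its subtree has no defect.

*Effect of one generation.* Break ties by independent uniform labels in $[0,1]$. An *upper set* is an event closed upwards in the order by fitness and then label. Write $E_t$ for expectation under $p_t$.

Let $Y$ be a sum of at most $n$ indicator functions, each depending on a single set $S_{w,i}$. By the RIP, $E_{t+1}Y$ is the mean of $Y$ over the selected points. For an upper set $U$ we obtain

$$E_{t+1}Y\le E_t[Y1_U]/\tau+\xi\qquad\text{if }p_t(U)\ge1.1\tau,\tag{10}$$

$$E_{t+1}Y\ge E_t[Y1_U]/\tau-\xi\qquad\text{if }p_t(U)\le0.9\tau.\tag{11}$$

In the first case only points of $U$ are selected. In the second case all sampled points of $U$ are selected. By Hoeffding's inequality, each such statement fails with probability at most $4\exp(-cN\xi^2/n^2)$.

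We use $O(n)$ of these statements per generation, with a tolerance $\xi=2^{-O(m^2D)}$ fixed below. They all hold with probability at least $1-e^{-n}$, which we now assume. Taking the whole space for $U$ in (10) gives

$$E_{t+i}Y\le\tau^{-i}(E_tY+\xi).\tag{12}$$

All points with $g_0=0$ are valid, so the first selection keeps only valid points. By the RIP, all points are valid from $t=1$ on.

Let $A_w(t)$ be the probability that a point is valid and $w$ is active. Let $B_w(t)$ be the probability that, in addition, $w$ is full. We also use one property of the factorization: given that $w$ is active, the bits of its subtree are independent of all other bits.

*Growth of rare full nodes.* Let $Z_j$ be the uniform probability that a subtree of height $j$ with active root is valid. Then $Z_0=1$ and $Z_j=4^{-m}(mZ_{j-1}+Z_{j-1}^m)$. Given validity, its root is full with probability

$$\varphi_j=\frac{Z_{j-1}^{m-1}}{m+Z_{j-1}^{m-1}}.$$

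For $w$ of height $j$ it follows that

$$\beta_j:=n_jB_w(0)=\tfrac12Z_D\,\varphi_j\prod_{i>j}\big(1+(m-1)\varphi_i\big).$$

Since $m\le4^mZ_j/Z_{j-1}\le m+1$, we have $\rho\le\varphi_{j+1}/\varphi_j\le3\rho$. Therefore

$$\rho/2\le\beta_{j+1}/\beta_j\le3\rho,\qquad\beta_1\le\tau/2,\qquad\beta_D\ge2^{-Cm^2D}.\tag{13}$$

Set $\xi=\rho^2\min_wB_w(0)$, so that $\xi\le\rho^2/n_j$ for all $j$. Put $y_j(t)=\beta_j\tau^{-t}$, and let $s_j$ be the first time with $y_j(t)>\tau/2$. By (13), $s_j\ge s_{j-1}+4$ and $\tau^{-(s_j-s_{j-1})}\le C/\rho$. For $w$ of height $j$ we claim

$$n_jB_w(t)\le1.01\,y_j(t)\ \text{ for all }t,\qquad n_jB_w(s_j)\ge0.495\,\tau.\tag{14}$$

The upper bound follows from (10), with $U$ the set of valid points. It implies $p_t(K_{j-1})\le0.9\tau$ for $t<s_j$. The lower bound then follows from (11) with $U=K_{j-1}$.

*The induction.* Let $\delta_w(t)$ be the expected number of defects in the subtree of $w$, including $w$. Let $\delta'_w(t)$ be the same number without $w$. We prove by induction on $j$ that

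$$\delta_w(s_j+4)\le\rho^{3/2}/n_j\qquad\text{for all }w\text{ of height }j.\tag{15}$$

Write $s=s_j$, and let $s\le t\le s+3$. From now on $w$ ranges over the nodes of height $j$. We have

$$\sum_{i>j}y_i(t)\le C\rho,\qquad p_t(K_j)\le C\rho,\qquad\delta'_w(t)\le C\sqrt\rho/n_j.\tag{16}$$

The first two bounds come from (13) and (14). The third is trivial for $j=1$. For $j>1$ it follows from (12) and the induction hypothesis for the $m$ children of $w$.

*(a) The tree stays balanced.* Let $U$ consist of $K_j$ and the points of $H_j$ with label above $1-\tau/2$. This is an upper set of probability at most $0.9\tau$. So (11) gives

$$B_w(t+1)\ge\tfrac12\big(B_w(t)-\delta'_w(t)\big)-\xi.$$

By (14) and (16), $B_w(t)\ge\tau/(20n_j)$ for $s\le t\le s+3$.

Let $v$ be a node of height $i\ge j$. In its subtree, the number of active nodes of height $j$ is at most $1_{\{v\text{ active}\}}$ plus $m$ times the number of active full nodes of greater height. Taking expectations,

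$$A_v(t)\ge\frac{\tau/20-Cm\rho}{n_i}\ge\frac{\tau}{40n_i}.$$

If $w$ is active, then $K_j$ occurs exactly if some proper ancestor $u$ of $w$ is full. Let $v$ be the child of $u$ on the way to $w$. By conditional independence, $u$ is full with probability $B_u(t)/A_v(t)$, given that $w$ is active. Summing over $u$ and using (14) and (16), we get

$$p_t(K_j\mid w\text{ active})\le Cm\rho.\tag{17}$$

*(b) Height $j$ takes over.* For a valid point let $X$ count the active full nodes of height $j$. Let $X^-$ count the defects of smaller height, and $X^+$ the active full nodes of greater height. Then $1_{H_j}\ge X-X^--mX^+$, as one checks separately on $K_j$ and outside it. By (14) and (16),

$$p_t(H_j)\ge\sum_wB_w(t)-\tau/100.\tag{18}$$

In particular $p_s(H_j)\ge0.48\tau$.

Whenever $p_t(H_j)\ge0.48\tau$, choose an upper set $U\subseteq H_j$ of probability exactly $0.48\tau$. On $U\setminus K_j$ we have $X=1$. So (11) gives $\sum_wB_w(t+1)\ge0.47$. With (18) we obtain

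$$p_t(H_j)\ge0.46>1.1\tau\qquad\text{for }t=s+1,\ s+2,\ s+3.\tag{19}$$

*(c) Defects are removed.* Points of $H_j\setminus K_j$ have no defects of height at most $j$. Apply (10) with $U=H_j$ at the three times in (19). Conditional independence and (17) give

$$\delta_w(t+1)\le Cm\rho\,\delta_w(t)+\xi.\tag{20}$$

To start this recursion we use $\delta_w\le A_w+\delta'_w$. For $j=1$ we have $A_w(0)=(m+1)B_w(0)$, so (10) gives $A_w(s+1)\le Cm/n_1$. For $j>1$ an active node has an active child, so $A_w\le\sum_{v\text{ child of }w}B_v+\delta'_w$. In both cases (13), (14) and (16) give $\delta_w(s+1)\le C/(\rho n_j)$.

Three applications of (20) now yield

$$\delta_w(s+4)\le Cm^3\rho^2/n_j+3\xi\le\rho^{3/2}/n_j.$$

This is (15).

Finally, $H_D$ contains only the optimum. By (19), generation $s_D+1$ selects only copies of it. By (13), $s_D+2\le Cm^2D$. □

**Corollary 2:** *Fix $\tau\le1/3$. For infinitely many $n$ there are ADFs with a unique optimum on which FDA, with truncation selection and an exact factorization, converges to the optimum with probability at least $1-e^{-n}$:*

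1. *in $O(\log n)$ generations, with subfunctions of order $O(\log n)$, tables of polynomial size, and any population above a polynomial bound;*
2. *for any fixed $\alpha>0$, in $O(n^\alpha)$ generations, with subfunctions of bounded order and any population above $2^{O(n^\alpha)}$.*

**Proof:** For the first claim fix $m=m_0$ and let $D$ grow. For the second fix $D=\lceil2/\alpha\rceil$ and let $m$ grow. □

These populations find the optimum with high probability, so they are at least the critical size that the conjecture requires. The conjecture is therefore false, even for ADFs of bounded order.

In the infinite population limit, where selection produces a distribution $q_t\le p_t/\tau$, the logarithm cannot be improved.

**Theorem 6.** *For any factorization with the RIP, whatever the size of its factors, FDA with an infinite population and any selection rule needs at least $\ln(n/2)/k$ generations to converge.*

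**Proof:** Let $\mathrm{Ent}$ denote entropy in bits, and put $\Gamma_t=n-\mathrm{Ent}(p_t)$. By the RIP,

$$\mathrm{Ent}(p_{t+1})=\sum_v\mathrm{Ent}_{q_t}(x_v\mid\mathbf x_{pa(v)})\ge\mathrm{Ent}(q_t).$$

The distribution $p_t$ is a mixture in which $q_t$ has weight $\tau$. Hence $\mathrm{Ent}(p_t)\le\tau\,\mathrm{Ent}(q_t)+(1-\tau)n+1$. Together these give $\Gamma_{t+1}\le(\Gamma_t+1)/\tau$, and so $\Gamma_t\le2\tau^{-t}$. Convergence requires $\Gamma_t=n$. □

## 8. Conclusion

For separable and chain factorizations with bounded blocks, $\sqrt n/I$ is a barrier that no fitness function or selection rule can break with a large population. For connected factorizations with bounded factors, the burning number takes its place as a lower bound. Under the assumptions of Theorem 4 it is the true limit up to a factor $\log n$. The square root in the chain case is the burning number of a path.

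Overlapping factors can thus make selection much faster than Equation 2 predicts. The function $F_{TREE}$ shows that this happens under plain truncation selection, without any outside control.

Our bounds concern the best case and do not say that a typical ADF is solved so quickly. The polynomial population sizes in Theorem 3 and Corollary 2 have large exponents. Also, the gates of $F_{TREE}$ near the root occur in many subfunctions. It remains open whether a fixed ADF can approach the burning number on a square lattice or a binary tree, and whether the factor $\log n$ in (8) is needed.

## References

[1] BONATO, A., JANSSEN, J. & ROSHANBIN, E., (2016). How to burn a graph. *Internet Mathematics*, 12:pp. 85–100.

[2] CSISZÁR, I., (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:pp. 768–793.

[3] DROSTE, S., (2006). A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5:pp. 257–283.

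[4] HLEDÍK, M., BARTON, N. & TKAČIK, G., (2022). Accumulation and maintenance of information in evolution. *Proc. Natl. Acad. Sci. USA*, 119:e2123152119.

[5] KREJCA, M.S. & WITT, C., (2020a). Lower bounds on the run time of the Univariate Marginal Distribution Algorithm on OneMax. *Theoretical Computer Science*, 832:pp. 143–165.

[6] KREJCA, M.S. & WITT, C., (2020b). Theory of estimation-of-distribution algorithms. In *Theory of Evolutionary Computation*. Cham: Springer. arXiv:1806.05392.

[7] MACKAY, D.J.C., (2003). *Information Theory, Inference, and Learning Algorithms*. Cambridge: Cambridge University Press.

[8] MARTON, K., (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24:pp. 857–866.

[9] MITSCHE, D., PRAŁAT, P. & ROSHANBIN, E., (2017). Burning graphs: a probabilistic perspective. *Graphs and Combinatorics*, 33:pp. 449–471.

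[10] MONDAL, D., PARTHIBAN, N., KAVITHA, V. & RAJASINGH, I., (2020). APX-hardness and approximation for the k-burning number problem. arXiv:2006.14733.

[11] MÜHLENBEIN, H. & MAHNIG, TH., (1999). Convergence theory and applications of the Factorized Distribution Algorithm. *Journal of Computing and Information Technology*, 7:pp. 19–32.

[12] MÜHLENBEIN, H., MAHNIG, TH. & OCHOA, A., (1999). Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 5:pp. 215–247.

[13] OLLIVIER, Y., ARNOLD, L., AUGER, A. & HANSEN, N., (2017). Information-geometric optimization algorithms: a unifying picture via invariance principles. *Journal of Machine Learning Research*, 18(18):pp. 1–65.

[14] ZHANG, Q., (2004). On the convergence of a factorized distribution algorithm with truncation selection. *Complexity*, 9(4):pp. 17–23.
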